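\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\at}{\operatorname{at}}
\newcommand{\chldr}{\operatorname{chldr}}
\newcommand{\topn}{\operatorname{top}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\code}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Reducing Normal ASP to SAT without Losing Propagation -- An Exponential Worst-Case Blow-up of Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Answer Set Programming (ASP), a logic program is either solved natively or first reduced to propositional satisfiability (SAT). Hecher showed that a normal program of treewidth $k$ can be reduced to a formula of treewidth $\bigO(k\log k)$. Native solvers, however, falsify unfounded atoms without any search. We ask whether a treewidth-aware reduction can be improved so that unit propagation does the same, and we show that in the worst case the price is exponential. There are normal programs of treewidth at most $k$ and size $2^{\bigO(k)}$ for which every CNF formula that represents the answer sets, and on which unit propagation simulates native propagation, has treewidth $2^{\Omega(k)}$. This bound is unconditional, it allows any number of clauses and auxiliary variables, and it needs only two positive body atoms per rule. With much larger programs, it already holds for pathwidth $k$. The bound is tight up to the constant in the exponent. In contrast, treewidth $\bigO(k^2)$ suffices if every rule has at most one positive body atom, and treewidth $\bigO(k\log k)$ suffices for all normal programs if the SAT solver also detects failed literals.
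\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) describes the solutions of a search problem as the answer sets of a logic program. For normal programs, deciding whether an answer set exists is NP-complete. One can therefore either run a native solver, such as smodels~\cite{SNS02} or clasp~\cite{GKS12}, or reduce the program to propositional satisfiability (SAT). Both kinds of solvers alternate between guessing and propagating. A SAT solver relies on \emph{unit propagation}. A native solver additionally falsifies \emph{unfounded sets}~\cite{VRS91}, i.e., sets of atoms that, under the current partial assignment, could only be derived from one another.

Reductions to SAT can be compared by how much structure they retain, and a standard measure of structure is \emph{treewidth}. Hecher~\cite{Hecher22} gave a reduction that turns treewidth $k$ into $\bigO(k\log k)$, and a second one with treewidth $\bigO(k^2)$ that is bijective for certain programs. He also proved that, under the Exponential Time Hypothesis, no efficient reduction achieves $o(k\log k)$. Both of his reductions let the SAT solver guess, for each bag of a tree decomposition, the order in which the atoms of the bag are derived.

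These results concern the solutions of the formula. They do not say whether the SAT solver can still make, without guessing, the inferences that a native solver makes. If only size matters, such propagation can be restored at polynomial cost, by unfolding the derivation of atoms into a monotone circuit. It is natural to hope that suitable redundant clauses restore it at polynomial cost in treewidth, too. We show that this is impossible.

\smallskip\noindent\textbf{Contributions.}
We say that a CNF formula \emph{preserves propagation} if it represents the answer sets of a program and unit propagation on it simulates native propagation under every partial assignment (Definition~\ref{def:pp}).
\begin{enumerate}
\item Our main result is a family of normal programs of treewidth at most $k$ and size $2^{\bigO(k)}$ for which every formula that preserves propagation has treewidth $2^{\Omega(k)}$ (Theorem~\ref{thm:lower}). Each rule has at most two positive body atoms, and it suffices that the formula finds the conflicts caused by a single unfounded set. We use no complexity assumption and place no limit on the size of the formula.
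\item The same bound holds for programs of \emph{pathwidth} at most $k$, if we drop the bound on their size (Theorem~\ref{thm:path}).
\item We give a propagation-preserving reduction of treewidth $\bigO(k2^k)$, so the worst-case blow-up is $2^{\Theta(k)}$. For \emph{unary} programs, which have at most one positive body atom per rule, it has treewidth $\bigO(k^2)$ (Theorem~\ref{thm:upper}). Hecher asked how classes of normal programs compare under treewidth-aware reductions. When propagation has to be retained, we obtain an exponential separation between unary and normal programs (Corollary~\ref{cor:unary}).
\item The blow-up is specific to unit propagation. With failed-literal detection, treewidth $\bigO(k\log k)$ is enough (Proposition~\ref{prop:look}).
\end{enumerate}

\noindent\textbf{Related Work.}
The conditional $k\log k$ barrier was studied further in~\cite{FH21,Hecher23}. Lifschitz and Razborov~\cite{LR06} gave a conditional lower bound on the size of translations without auxiliary variables, and Janhunen~\cite{Janhunen06} separated unary from binary programs under modular translations. Gebser and Schaub~\cite{GS13} compared the inferences of native and SAT-based solvers by means of tableau calculi.

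Unconditional bounds on the treewidth of CNF encodings are usually obtained from the communication across one separator~\cite{MW20}. We use such an argument in Lemma~\ref{lem:regions}, but it cannot give our main result. Two players on the sides of a separator of $k$ atoms can find its unfounded atoms with $\bigO(k\log k)$ bits, by announcing the derivable ones in turn. Bessiere et al.~\cite{BKNW09} related the size of propagating encodings to that of monotone circuits. Their conversion creates one layer per auxiliary variable and does not preserve treewidth. In fact, unit propagation evaluates positive recursion at no cost, and the order in which it fires clauses may depend on the assignment. A lower bound has to take this into account.

Our upper bound adapts known ways of removing cycles along a decomposition, due to Amarilli et al.~\cite{ABMS17} and Eiter, Hecher, and Kiesel~\cite{EHK21}. The latter unfold a program along a sequence that respects all simple paths of its dependency graph. Our lower bound shows that, on suitable programs, unit propagation on any formula of small treewidth must respect many paths in a similar way. Its ingredients are inspired by pointer chasing~\cite{NW93}, by the fusion of accepting computations~\cite{Razborov89,Karchmer93}, and by permutations with short common subsequences~\cite{BBH09}.

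\section{Preliminaries}

\noindent\textbf{Answer Set Programming (ASP).}
A \emph{(normal) program} $\Pi$ is a finite set of rules
\[
a_0\leftarrow a_1,\ldots,a_m,\neg a_{m+1},\ldots,\neg a_n
\]
over distinct atoms, where $a_0$ may be missing. For such a rule $r$, the set $H_r$ is $\{a_0\}$ or empty, $B^+_r:=\{a_1,\ldots,a_m\}$, and $B^-_r:=\{a_{m+1},\ldots,a_n\}$. The \emph{clause of $r$} consists of the atoms in $H_r\cup B^-_r$ and the negations of those in $B^+_r$. We write $\at(\Pi)$ for the atoms of $\Pi$. The program is \emph{unary} if $|B^+_r|\le1$ for all $r$, and \emph{binary} if $|B^+_r|\le 2$ for all $r$. It is \emph{tight} if the digraph with arcs from $B^+_r$ to $H_r$, for $r\in\Pi$, is acyclic.

An atom is \emph{derivable} from a set $X$ of atoms with a set $\Pi'$ of rules if it belongs to the least set $Z\supseteq X$ such that $B^+_r\subseteq Z$ implies $H_r\subseteq Z$ for all $r\in\Pi'$. Negative bodies play no role here. A set $I\subseteq\at(\Pi)$ is an \emph{answer set} if it satisfies the clauses of all rules and each of its atoms is derivable from $\emptyset$ with the rules whose bodies are true in $I$.

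\smallskip\noindent\textbf{Propagation.}
Formulas are in conjunctive normal form (CNF). An \emph{assignment} $A$ is a consistent set of literals. \emph{Unit propagation} repeatedly adds an unassigned literal to $A$ if all other literals of some clause containing it are false. It ends in a \emph{conflict} if a whole clause becomes false.

A rule is \emph{blocked} if one of its body literals is false under $A$. A set $U$ of atoms is \emph{unfounded} if every rule with its head in $U$ is blocked or has a positive body atom in $U$. \emph{Native propagation} extends $A$ by the following inferences.
\begin{enumerate}
\item[(N1)] Apply unit propagation to the clauses of the rules.
\item[(N2)] If $a\in A$, $H_r=\{a\}$, and all other rules with head $a$ are blocked, add the body literals of $r$.
\item[(N3)] If $U$ is unfounded, add $\neg a$ for all $a\in U$.
\end{enumerate}
It ends in a conflict if it falsifies the clause of a rule or produces complementary literals. These are the inferences of smodels without lookahead~\cite{SNS02}. They are sound: an answer set that satisfies $A$ satisfies everything derived from it.

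\begin{definition}\label{def:pp}
A formula $F$ over $\at(\Pi)$ and auxiliary variables \emph{represents} $\Pi$ if the restrictions of its models to $\at(\Pi)$ are exactly the answer sets of $\Pi$. It \emph{preserves propagation} for $\Pi$ if, in addition, the following holds for every assignment $A$ over $\at(\Pi)$. If unit propagation on $F$ from $A$ yields no conflict, then native propagation on $\Pi$ from $A$ yields no conflict and derives only literals that unit propagation derives as well.
\end{definition}

\begin{example}
Let $\Pi=\{x\leftarrow\neg\bar x;\ \bar x\leftarrow\neg x;\ a\leftarrow x;\ a\leftarrow b;\ b\leftarrow a\}$. Under $A=\{\neg x\}$ the set $\{a,b\}$ is unfounded, so (N3) yields $\neg a$ and $\neg b$. Every formula that represents $\Pi$ entails these literals under $A$. One that preserves propagation has to produce them by unit propagation, for instance with the clauses $\neg a\vee x$ and $\neg b\vee x$.
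\end{example}

\noindent\textbf{Tree Decompositions (TDs).}
A \emph{TD} $(T,\chi)$ of a graph assigns a \emph{bag} $\chi(t)$ of vertices to each node $t$ of a tree $T$. Every edge lies within some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. The \emph{separator} of an edge $\{t,t'\}$ of $T$ is $\chi(t)\cap\chi(t')$. The \emph{width} is the largest bag size minus one. The \emph{treewidth} is the least width of a TD, and the \emph{pathwidth} is the least width of a TD whose tree is a path. For programs and formulas, these notions refer to the \emph{primal graph}, in which two variables are adjacent if they share a rule or a clause. By copying bags, we may assume that $T$ has maximum degree three, and we may give each rule, clause, or variable a node of its own whose bag covers it.

\section{Treewidth-Aware Reductions that Preserve Propagation}\label{sec:upper}

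We first show what can be achieved. Instead of guessing an ordering for each bag, the reduction computes, for each separator, which atoms can be derived from which others.

\subsection{TD-guided Reduction for Unit Propagation}

Let $(T,\chi)$ be a rooted TD of $\Pi$ of width $k\ge1$ and maximum degree three. Each rule $r$ is placed at its own node $t(r)$, whose bag contains the atoms of $r$. Let $\chldr(t)$ be the set of children of $t$, and let $\topn(a)$ be the highest node whose bag contains $a$. The first part of the formula is Clark's completion~\cite{Clark78}, guided along the TD as in~\cite{Hecher22}.
\begin{align}
&c_r\leftrightarrow\bigwedge_{b\in B^+_r}b\wedge\bigwedge_{b\in B^-_r}\neg b&&\text{for each }r\in\Pi\label{f:body}\\
&c_r\rightarrow\bigvee_{a\in H_r}a&&\text{for each }r\in\Pi\label{f:head}\\
&p^a_t\leftrightarrow\bigvee_{\substack{r:\,t(r)=t\\ H_r=\{a\}}}c_r\ \vee\bigvee_{\substack{t'\in\chldr(t)\\ a\in\chi(t')}}p^a_{t'}&&\text{for each }t\text{ and }a\in\chi(t)\label{f:or}\\
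&a\rightarrow p^a_{\topn(a)}&&\text{for each }a\in\at(\Pi)\label{f:supp}
\end{align}

The second part deals with unfounded sets. Call $r$ \emph{active} if $c_r$ is true. If $\Pi$ is unary, call a set of atoms \emph{admissible} if it has at most one element; otherwise all sets are admissible. A bag has at most $q$ admissible subsets, where $q:=k+2$ in the unary case and $q:=2^{k+1}$ otherwise.

For adjacent nodes $t,t'$, let $\Pi_{t\to t'}$ consist of the rules placed on the side of $t$ of the edge $\{t,t'\}$. For each admissible subset $X$ and each atom $a$ of the separator, a variable $d^{X,a}_{t\to t'}$ will express that $a$ is derivable from $X$ with the active rules of $\Pi_{t\to t'}$. A variable $f^a$ will express that $a$ is derivable from $\emptyset$ with all active rules.

Both are defined by small monotone circuits. For a node $t$ and a set $S$ of its neighbors, let $\Gamma(t,S)$ contain all triples $(d^{Y,a}_{u\to t},Y,a)$ with $u\in S$, as well as $(c_r,B^+_r,a)$ if $t(r)=t$ and $H_r=\{a\}$. For $X\subseteq\chi(t)$, the \emph{circuit for $(t,S,X)$} has fresh variables $y^a_j$ with $a\in\chi(t)$ and $0\le j\le k+1$. Unit clauses make $y^a_0$ true for $a\in X$ and false otherwise, and
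\begin{align}
&y^a_j\leftrightarrow y^a_{j-1}\vee\bigvee_{(\gamma,Y,a)\in\Gamma(t,S)}\Big(\gamma\wedge\bigwedge_{b\in Y}y^b_{j-1}\Big)&&\text{for }1\le j\le k+1.\label{f:round}
\end{align}
We define $d^{X,a}_{t\to t'}$ to be equivalent to $y^a_{k+1}$ in the circuit for $(t,S,X)$, where $S$ contains all neighbors of $t$ except $t'$. We define $f^a$ to be equivalent to $y^a_{k+1}$ in the circuit for $(\topn(a),S,\emptyset)$, where $S$ contains all neighbors. Finally, we require
\begin{align}
&a\rightarrow f^a&&\text{for each }a\in\at(\Pi).\label{f:found}
\end{align}
The right-hand sides of~\eqref{f:round} are built from binary gates, with one fresh variable per gate, and all equivalences are written as clauses in the usual way. Let $F_\Pi$ be the resulting formula. If $\Pi$ is tight, we keep only Formulas~\eqref{f:body}--\eqref{f:supp}.

\begin{theorem}[Correctness]\label{thm:correct}
For every normal program $\Pi$, the formula $F_\Pi$ preserves propagation.
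\end{theorem}
\begin{proof}
See Appendix~\ref{app:correct}.
\end{proof}

\begin{theorem}[Treewidth-awareness]\label{thm:upper}
The treewidth of $F_\Pi$ is $\bigO(k)$ if $\Pi$ is tight, $\bigO(k^2)$ if $\Pi$ is unary, and $\bigO(k2^k)$ in general. The formula has $\bigO(k^3q^2)$ clauses per node of $T$.
\end{theorem}
\begin{proof}
Add to $\chi(t)$ the variable $c_r$ of the rule at $t$, if there is one, and the $p$-variables of $t$ and its children. This is a TD of width $\bigO(k)$ for Formulas~\eqref{f:body}--\eqref{f:supp}. Next add the $d$-variables of the edges at $t$, in both directions, and all $f^a$ with $\topn(a)=t$. The bags now have size $\bigO(kq)$.

There are $\bigO(q)$ circuits at $t$, each with $\bigO(k^3q)$ gates. Their inputs, and the $d$- and $f$-variables they define, lie in the bag of $t$. Each circuit can be evaluated gate by gate while storing only two consecutive rounds of $y$-variables and a constant number of other gates. We therefore attach to $t$ one path of bags per circuit, each consisting of the bag of $t$ and the $\bigO(k)$ variables currently stored.
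\end{proof}

\subsection{Reduction for Failed-Literal Detection}

\emph{Failed-literal propagation} extends unit propagation by the following step, applied repeatedly: if adding a literal leads to a conflict by unit propagation, add its complement. For this stronger inference, the treewidth of Hecher's reduction suffices. We use his Theorems~1 and~2~\cite{Hecher22}, which show that a normal program of treewidth $k$ is represented by a formula of treewidth $\bigO(k\log k)$.

\begin{proposition}[Lookahead]\label{prop:look}
Every normal program of treewidth $k$ has a formula of treewidth $\bigO(k\log k)$ that satisfies Definition~\ref{def:pp} with failed-literal propagation in place of unit propagation.
\end{proposition}
\begin{proof}
Take a representing formula $F$ with a TD of width $\bigO(k\log k)$. For each non-tautological clause $C$ over the variables of a bag, add a fresh variable $z_C$ and the clauses of $z_C\leftrightarrow\neg C$. This adds $2^{\bigO(k\log k)}$ variables per bag and increases the width by at most one.

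Given $A$, call $C$ \emph{available} if it belongs to $F$, is a literal of $A$, or $\neg z_C$ has been derived. Unit propagation can use every available clause. If two available clauses have a non-tautological resolvent $C$ within a bag, then adding $z_C$ yields a conflict, so $C$ becomes available. Now root the TD at a bag containing an atom $a$, and eliminate all variables by resolution from the leaves upwards, with $a$ last, cf.~\cite{RD00}. All resolvents lie within bags. If $F\wedge A$ is unsatisfiable, we obtain the empty clause and thus a conflict. Otherwise we obtain every literal over $a$ that $F\wedge A$ entails. The claim follows because native propagation is sound.
\end{proof}

\section{Why Unfounded Sets are Hard for Unit Propagation}\label{sec:lower}

Our hard programs pass labels along the paths of a digraph. The proof has three steps. First, in any TD of small width of the formula, many arcs of the digraph occupy separate regions with small boundaries. Second, these boundaries are too small to deal with all labels at once, so unit propagation has to visit the regions in the order in which a path visits the arcs. Third, the paths of our digraph have so many different orders that some region must be left exponentially often. Each departure uses up a variable of its boundary.

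\subsection*{Programs from Networks}

A \emph{network} $N$ is a loopless digraph with a source $s$ without incoming arcs, a sink $z$ without outgoing arcs, and a set $C$ of arcs called \emph{checkpoints}. The other vertices are \emph{inner}, and a \emph{route} is a simple path from $s$ to $z$. We require that the checkpoints join inner vertices, that they are pairwise vertex-disjoint, and that some route contains all of them.

Fix $K\ge1$ and let $M:=2^K$. The \emph{labels} of an inner vertex $v$ are the $M$ strings in $\{0,1\}^K$. The vertex has $2K$ atoms $v_{j,b}$, with $1\le j\le K$ and $b\in\{0,1\}$, and a label $\alpha$ is encoded by $\code v\alpha:=\{v_{j,\alpha_j}\mid 1\le j\le K\}$. The source and the sink have the single label $*$, with $\code s*:=\emptyset$ and $\code z*:=\{\goal\}$.

For each arc $e=(u,v)$ and all labels $\alpha$ of $u$ and $\beta$ of $v$, there is an atom $x=x_e^{\alpha,\beta}$, called a \emph{switch} of $e$. Let $b_1,\ldots,b_m$ be the atoms of $\code u\alpha$, write $x_0$ for $x$, and let $\bar x,x_1,\ldots,x_m$ be fresh atoms. The binary program $\Pi(N,K)$ consists of Rules~\eqref{r:choice}--\eqref{r:out} for every switch, together with Rule~\eqref{r:goal}.
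\begin{align}
&x\leftarrow\neg\bar x\qquad\qquad\bar x\leftarrow\neg x\label{r:choice}\\
&x_j\leftarrow x_{j-1},b_j&&\text{for each }1\le j\le m\label{r:chain}\\
&a\leftarrow x_m&&\text{for each }a\in\code v\beta\label{r:out}\\
&\leftarrow\neg\goal\label{r:goal}
\end{align}
So switches are chosen freely, and a true switch $x_e^{\alpha,\beta}$ derives $\code v\beta$ from $\code u\alpha$. A set of switches \emph{succeeds} if $\goal$ is derivable from it with Rules~\eqref{r:chain} and~\eqref{r:out}. We need only the following properties of a formula.

\begin{definition}
A formula $F$, whose variables include the switches, is a \emph{detector} for $\Pi(N,K)$ if the following holds for every set $X$ of switches.
\begin{enumerate}
\item[(D1)] If $X$ succeeds, then $F$ has a model whose true switches are exactly $X$.
\item[(D2)] If $X$ does not succeed, then unit propagation on $F$ yields a conflict from the assignment $\{\neg x\mid x\text{ is a switch},\ x\notin X\}$.
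\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:detector}
Every formula that preserves propagation for $\Pi(N,K)$ is a detector.
\end{lemma}
\begin{proof}
Let $Z$ be the set of atoms derivable from $X$ with Rules~\eqref{r:chain} and~\eqref{r:out}. If $X$ succeeds, then $Z\cup\{\bar x\mid x\notin X\}$ is an answer set, which gives (D1). Otherwise, let $U$ consist of the atoms outside $Z$ that do not occur in Rules~\eqref{r:choice}. A rule with its head in $U$ has a positive body atom outside $Z$, and this atom is in $U$ or is a switch outside $X$. Hence $U$ is unfounded under the assignment of (D2). Since $\goal\in U$, one application of (N3) falsifies the clause of Rule~\eqref{r:goal}.
\end{proof}

\subsection*{Separating the Checkpoints}

Fix a detector $F$ and a TD $(T,\chi)$ of $F$ with maximum degree three and bags of size at most $W$. Give every clause and every switch a \emph{home}, i.e., a node whose bag covers it, such that different switches have different homes. A \emph{region} for a checkpoint $e$ is a set of nodes of $T$ that contains the homes of all switches of $e$ and is left by at most two edges of $T$. The TD need not resemble the network in any way, but it still separates many checkpoints.

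\begin{lemma}[Regions]\label{lem:regions}
At least $|C|/(6W)$ checkpoints have pairwise disjoint, connected regions.
\end{lemma}
\begin{proof}
For $e\in C$, let $T_e$ be the smallest subtree of $T$ that contains the homes of the switches of $e$. We first show that each edge $f$ of $T$ lies in at most $W$ of these subtrees. Suppose that $f$ lies in $T_{e_1},\ldots,T_{e_m}$ with $m>W$, and call the two sides of $f$ left and right. For each $i$, pick a switch $x^i_L$ of $e_i$ with its home on the left and a switch $x^i_R$ of $e_i$ with its home on the right. Let $P$ be a route through all checkpoints, and let $X_0$ contain all switches of the arcs of $P$ other than $e_1,\ldots,e_m$. For $S\subseteq\{1,\ldots,m\}$, the set
\[
X_0\cup\{x^i_L\mid i\in S\}\cup\{x^i_R\mid i\notin S\}
\]
succeeds, because the arcs before and after each $e_i$ allow every change of label. Let $I_S$ be a corresponding model given by (D1).

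Since $m>W$, two models $I_S$ and $I_{S'}$ with $S\ne S'$ agree on the separator of $f$. Say $i\in S'\setminus S$. Taking $I_S$ on the left and $I_{S'}$ on the right gives a model of $F$. All its true switches belong to arcs of $P$ other than $e_i$. These arcs do not connect $s$ to $z$, so the true switches do not succeed. By (D2) and the soundness of unit propagation, no such model exists.

Every $T_e$ has an edge, so each node of $T$ lies in at most $3W$ of the subtrees. Root $T$. Repeatedly select a remaining subtree whose top node is deepest, and remove it together with all remaining subtrees that meet it. All of these contain that top node. We thus select at least $|C|/(3W)$ disjoint subtrees. Grow them into a partition of $T$ into connected parts. Contracting the parts gives a tree, and at least half of the nodes of a tree have degree at most two. The corresponding parts are the regions.
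\end{proof}

\subsection*{Unit Propagation Has to Follow the Routes}

A \emph{labeling} $\lambda$ chooses a label for every vertex of $N$. It defines the assignment
\[
A_\lambda:=\big\{\neg x_{(u,v)}^{\alpha,\beta}\ \big|\ \alpha=\lambda(u),\text{ and }\beta\ne\lambda(v)\text{ or }v=z\big\}.
\]
In words, one may neither step from a chosen label to a label that is not chosen, nor from a chosen label to the sink. The switches left unassigned do not succeed. Indeed, $\code u\alpha\subseteq\code u{\lambda(u)}$ holds only for $\alpha=\lambda(u)$. By induction, the derivable atoms of each inner vertex $v$ therefore lie in $\code v{\lambda(v)}$, and $\goal$ is not derivable.

By (D2), unit propagation yields a conflict from $A_\lambda$. Fix one such run for each $\lambda$, and let $D_\lambda$ be its \emph{implication graph}. The nodes of $D_\lambda$ are the literals of $A_\lambda$, the propagated literals, and a node $\bot$, which counts as false in every model. The \emph{reason} of a propagated literal is the clause that produced it, and the reason of $\bot$ is the falsified clause. A node with a reason receives an arc from the complement of every other literal of that reason. The graph $D_\lambda$ is acyclic and has at most one literal per variable.

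A literal of $A_\lambda$ is \emph{located} at the home of its switch, and every other node is located at the home of its reason. For an arc $(g,g')$, the variable of $g$ thus lies in the bags at both locations. An \emph{exit} of a region $R$ is a node of $D_\lambda$ located in $R$ that is $\bot$ or has a successor located outside $R$. Let $\partial R$ consist of $\bot$ and all literals over the separators of the edges leaving $R$. This set does not depend on $\lambda$, and it contains all exits of $R$. Hence
\begin{equation}\label{eq:exits}
|\partial R|\le 4W+1\le5W,\quad\text{and $R$ has at most $2W+1\le3W$ exits in $D_\lambda$.}
\end{equation}

The next lemma is the core of the argument.

\begin{lemma}[Ordering]\label{lem:order}
Let a route $P$ traverse the checkpoints $e_1,\ldots,e_\ell$ in this order, possibly among others, and let $R_1,\ldots,R_\ell$ be pairwise disjoint regions for them. Choose $\lambda$ uniformly at random. With probability at least $1-5\ell^2W/M$, some directed path of $D_\lambda$ contains exits of $R_1,\ldots,R_\ell$ in this order.
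\end{lemma}
\begin{proof}
The arcs $e_1,\ldots,e_\ell$ cut the inner vertices of $P$ into nonempty segments $S_0,\ldots,S_\ell$, where $e_i$ leads from $S_{i-1}$ to $S_i$. Identify the labels of inner vertices with $\mathbb Z_M$. For a labeling $\mu$ and $y\in\mathbb Z_M^\ell$, let $\lambda_y$ arise from $\mu$ by adding $y_i$ to all labels in $S_i$, for $1\le i\le\ell$. If $\mu$ and $y$ are independent and uniform, then $\lambda_y$ is uniform. It therefore suffices to fix $\mu$ and prove the bound for a random $y$.

For each $y$, take on every arc $(u,v)$ of $P$ the switch with labels $\lambda_y(u)$ and $\lambda_y(v)$. This set of switches succeeds. By (D1), we can fix a model $I_y$ of $F$ in which exactly these switches are true. We say that $y'$ \emph{leaves $y$ at $i$} if $y'_j=y_j$ for all $j<i$ and $y'_j\ne y_j$ for all $j\ge i$.

\smallskip\noindent\emph{Step 1: tracing a false literal.}
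Let $y'$ leave $y$ at $i$. Then $\lambda_{y'}$ agrees with $\lambda_y$ on $P$ up to the tail of $e_i$, and differs from it on all later inner vertices of $P$. So exactly one literal of $A_{\lambda_y}$ is false in $I_{y'}$. It belongs to a switch of $e_i$ and is located in $R_i$.

Let $g$ be a node of $D_{\lambda_y}$ that is false in $I_{y'}$. Since $I_{y'}$ satisfies every reason, each false node outside $A_{\lambda_y}$ has a false predecessor. Hence a path of false nodes leads from that one literal of $A_{\lambda_y}$ to $g$. If $g=\bot$ or $g$ is located outside $R_i$, then the last node of this path located in $R_i$ is an exit. In these two cases, $g$ is thus reachable from an exit of $R_i$ that is false in $I_{y'}$.

\smallskip\noindent\emph{Step 2: leaving one checkpoint earlier.}
Call $y$ \emph{good} if the following holds for all $2\le i\le\ell$ and all $g\in\partial R_i$.
\begin{quote}
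$(\ast)$\quad If $g$ is false in $I_{y'}$ for some $y'$ that begins with $y_1,\ldots,y_{i-1}$, then $g$ is false in $I_{y''}$ for some $y''$ that leaves $y$ at $i-1$.
\end{quote}
Fix $i$, $g$, and $y_1,\ldots,y_{i-2}$. Let $Q$ be the set of values $c$ such that $g$ is false in $I_{y'}$ for some $y'$ beginning with $y_1,\ldots,y_{i-2},c$. For each $c\in Q$, fix such a vector $y^{(c)}$. These choices do not depend on $y_{i-1},\ldots,y_\ell$, and the premise of $(\ast)$ says that $y_{i-1}\in Q$.

If $|Q|\le1$, the premise has probability at most $1/M$. If $|Q|\ge2$, reveal $y_{i-1}$ and pick $c\in Q\setminus\{y_{i-1}\}$. Then $y^{(c)}$ leaves $y$ at $i-1$ unless $y^{(c)}_j=y_j$ for some $j\ge i$, which has probability at most $\ell/M$. In both cases $(\ast)$ fails with probability at most $\ell/M$. By~\eqref{eq:exits} and a union bound, $y$ is good with probability at least $1-5\ell^2W/M$.

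\smallskip\noindent\emph{Step 3: building the path.}
Let $y$ be good. We find exits $g_\ell,\ldots,g_1$ of $R_\ell,\ldots,R_1$ in $D_{\lambda_y}$ such that $g_i$ is false in $I_{y'}$ for some $y'$ leaving $y$ at $i$. For $g_\ell$, apply Step~1 to $\bot$ and any vector that leaves $y$ at $\ell$. Given $g_i$ with $i\ge2$, property $(\ast)$ yields a vector $y''$ that leaves $y$ at $i-1$ such that $g_i$ is false in $I_{y''}$. As $g_i$ is located outside $R_{i-1}$, Step~1 gives $g_{i-1}$ together with a path from $g_{i-1}$ to $g_i$. Concatenating these paths proves the lemma.
\end{proof}

\subsection*{A Network with Many Routes}

For $h\ge1$, the network $N_h$ has two inner vertices $i_u$ and $o_u$ for each binary string $u$ of length at most $h$. Its arcs are $(s,i_\varepsilon)$, $(o_\varepsilon,z)$,
\[
(i_u,i_{ub}),\quad(o_{ub},i_{u(1-b)}),\quad(o_{ub},o_u)\qquad\text{for }|u|<h\text{ and }b\in\{0,1\},
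\]
and the $2^h$ checkpoints $e_u:=(i_u,o_u)$ for $|u|=h$.

Each $\sigma\in\{0,1\}^h$ defines a route $P_\sigma$ through all checkpoints. It traverses the binary tree of strings depth-first, entering the subtree of $u$ at $i_u$ and leaving it at $o_u$. At a string $u$ of length $j-1$, it visits the child $u\sigma_j$ first. If $u,u'\in\{0,1\}^h$ first differ at position $j$, then $e_u$ precedes $e_{u'}$ on $P_\sigma$ exactly if $u_j=\sigma_j$.

\begin{example}
For $h=1$, the route $P_0$ is $s,i_\varepsilon,i_0,o_0,i_1,o_1,o_\varepsilon,z$, and $P_1$ visits the two checkpoints in the opposite order. If an implication graph follows both routes, then by acyclicity one of the two regions has two exits. The next proof shows that this effect multiplies over the $h$ levels.
\end{example}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $h\ge1$, the binary program $\Pi_h:=\Pi(N_h,4h+3)$ has $2^{\Theta(h)}$ rules and treewidth at most $48h+36$. Every detector for $\Pi_h$, and hence every formula that preserves propagation for $\Pi_h$, has treewidth at least $\frac15\cdot2^{h/5}-1$.
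\end{theorem}
\begin{proof}
Let $K=4h+3$. There are $\Theta(2^h)$ arcs, each with at most $M^2$ switches, and there are $\bigO(K)$ rules per switch. For each $u$ with $|u|<h$, form a bag from the $12K$ atoms of $i_u,o_u,i_{u0},o_{u0},i_{u1},o_{u1}$. Arrange these bags as a binary tree, and add $\goal$ to the root. For each switch $x$, attach a leaf bag that contains $x,\bar x,x_1,\ldots,x_m$ and the atoms of both ends of its arc. This is a TD of width $12K=48h+36$.

Let $F$ be a detector of treewidth $W-1$. We may assume $W\le2^h$. Lemma~\ref{lem:regions} gives $\ell\ge2^h/(6W)$ checkpoints with disjoint regions. Apply Lemma~\ref{lem:order} to these checkpoints and to each of the $2^h$ routes $P_\sigma$. The failure probabilities sum to at most
\[
2^h\cdot5\cdot4^h\cdot2^h/2^{4h+3}<1,
\]
so one labeling $\lambda$ works for all routes. Let $Z$ be the set of all exits of the $\ell$ regions in $D_\lambda$. By~\eqref{eq:exits}, $|Z|\le3W\ell$. For each $\sigma$ we have a set $Z_\sigma\subseteq Z$ of $\ell$ exits, one per region, which lie on a directed path in the order prescribed by $P_\sigma$.

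Let $\sigma$ and $\tau$ agree in exactly $d$ positions. As $D_\lambda$ is acyclic, the exits in $Z_\sigma\cap Z_\tau$ occur in the same order on both paths. Their checkpoints are therefore ordered in the same way by $P_\sigma$ and $P_\tau$. So the strings of any two of these checkpoints first differ at a position where $\sigma$ and $\tau$ agree. Restricting the strings to those $d$ positions is thus injective, and $|Z_\sigma\cap Z_\tau|\le2^d$.

Now choose $\sigma$ and $\tau$ independently and uniformly, and let $\pi_g:=\Pr[g\in Z_\sigma]$ for $g\in Z$. Then $\sum_g\pi_g=\ell$ and
\[
\sum_{g\in Z}\pi_g^2=\mathbb E\,|Z_\sigma\cap Z_\tau|\le\mathbb E\,[2^d]=(3/2)^h.
\]
The Cauchy--Schwarz inequality gives $\ell^2\le|Z|(3/2)^h\le3W\ell\,(3/2)^h$. Together with $\ell\ge2^h/(6W)$, we obtain $18W^2\ge(4/3)^h\ge2^{2h/5}$. Hence $W\ge\frac15\cdot2^{h/5}$.
\end{proof}

Theorems~\ref{thm:correct}--\ref{thm:lower} determine the worst-case blow-up.

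\begin{corollary}[Tightness]\label{cor:tight}
Over all normal programs of treewidth at most $k$, the treewidth needed to preserve propagation is $2^{\Theta(k)}$ in the worst case. Moreover, there are arbitrarily large programs with $n$ rules and treewidth $\bigO(\log n)$ that need treewidth $n^{\Omega(1)}$.
\end{corollary}

In particular, no reduction whose treewidth is polynomial in $k$ and $\log n$ preserves propagation for all normal programs. This applies to both reductions of~\cite{Hecher22}, and to every extension of them by clauses and variables that stays within such a bound.

The proof above uses the branching of $N_h$. The lower bound of~\cite{Hecher22} also holds for pathwidth, and so does ours, if we use routes that zigzag at many different scales.

\begin{theorem}[Pathwidth lower bound]\label{thm:path}
For every $h\ge1$, there is a binary program of pathwidth at most $51h+138$ for which every formula that preserves propagation has treewidth at least $2^h$. The size of this program is triply exponential in $\bigO(h)$.
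\end{theorem}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

Finally, the lower bound carries over to reductions within ASP. Say that a program $\Pi'$ with $\at(\Pi')\supseteq\at(\Pi)$ \emph{simulates} $\Pi$ if two conditions hold. The restrictions of its answer sets to $\at(\Pi)$ are exactly the answer sets of $\Pi$. Further, native propagation on $\Pi'$ yields a conflict from every assignment over $\at(\Pi)$ from which it does on $\Pi$.

\begin{corollary}[Unary versus binary programs]\label{cor:unary}
Every unary program that simulates the binary program $\Pi_h$, of treewidth $\bigO(h)$, has treewidth $2^{\Omega(h)}$.
\end{corollary}
\begin{proof}
Let $\Pi'$ be such a program, of treewidth $k'$. By Theorem~\ref{thm:correct} and the proof of Lemma~\ref{lem:detector}, the formula $F_{\Pi'}$ is a detector for $\Pi_h$. Its treewidth is $\bigO(k'^2)$ by Theorem~\ref{thm:upper}. Now apply Theorem~\ref{thm:lower}.
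\end{proof}

\section{Discussion, Conclusion, and Future Work}

Measured by treewidth, the answer sets of a normal program cost only a logarithmic factor when moving to SAT. Its propagation can cost an exponential blow-up. The cause is the falsification of unfounded sets in the presence of rules with two positive body atoms: for tight programs the treewidth stays linear, and for unary programs it is at most quadratic.

These are worst-case statements about unit propagation, and we made no attempt to optimize the constants. They do not give lower bounds on the running time of SAT solvers. Indeed, Proposition~\ref{prop:look} shows that lookahead on suitable auxiliary variables recovers all native inferences at treewidth $\bigO(k\log k)$.

Three questions remain open. We do not know the base of the exponential, and in particular whether treewidth $2^{(1-o(1))k}$ is needed to preserve propagation. We do not know whether $\bigO(k^2)$ is optimal for unary programs. Lastly, the programs of Theorem~\ref{thm:path} are huge, and it would be interesting to determine the blow-up for programs of pathwidth $k$ and size $2^{\bigO(k)}$.

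\appendix

\section{Correctness of the Reduction of Section~\ref{sec:upper}}\label{app:correct}

The variables $d_{t\to t'}$ depend only on the variables $c_r$ and on variables $d_{u\to t}$ with $u\ne t'$, which belong to smaller parts of $T$. So the definitions of the auxiliary variables are acyclic, and every interpretation of $\at(\Pi)$ has a unique extension that satisfies them.

\begin{lemma}\label{lem:circuit}
For arbitrary values of the variables $c_r$, the circuits give the variables $d^{X,a}_{t\to t'}$ and $f^a$ their intended meaning.
\end{lemma}
\begin{proof}
Consider the circuit for $(t,S,X)$, and assume by induction that the variables $d_{u\to t}$ with $u\in S$ are correct. Let $Z:=\{a\mid y^a_{k+1}\text{ is true}\}$. Since $|\chi(t)|\le k+1$, the set $Z$ is the closure of $X$ under the rules $a\leftarrow Y$ for which some triple $(\gamma,Y,a)\in\Gamma(t,S)$ has $\gamma$ true. Let $\Pi'$ consist of the active rules placed at $t$ or contained in some $\Pi_{u\to t}$ with $u\in S$. Clearly, all atoms of $Z$ are derivable from $X$ with $\Pi'$. We show that no other atom of $\chi(t)$ is.

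For $u\in S$, let $Z_u$ be the set of atoms derivable from $Z\cap\chi(u)$ with the active rules of $\Pi_{u\to t}$. An atom of $Z_u\cap\chi(t)$ lies in the separator of $\{u,t\}$. It is derivable from an admissible subset of $Z\cap\chi(u)$, because a derivation with unary rules needs at most one initial atom. Hence $Z_u\cap\chi(t)\subseteq Z$.

Let $Z^*:=Z\cup\bigcup_{u\in S}Z_u$, so that $Z^*\cap\chi(t)=Z$. Different branches at $t$ share only atoms of $\chi(t)$. Thus every atom of $Z^*$ that occurs in the branch of $u$ lies in $Z_u$. It follows that $Z^*$ is closed under $\Pi'$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Let $I\subseteq\at(\Pi)$. Its extension satisfies~\eqref{f:head} exactly if $I$ satisfies the clauses of the rules. It satisfies~\eqref{f:supp} exactly if every atom of $I$ is the head of a rule with a true body. By Lemma~\ref{lem:circuit}, it satisfies~\eqref{f:found} exactly if every atom of $I$ is derivable with such rules. The last condition implies the second, and for tight programs the two are equivalent~\cite{Fages94}. Hence $F_\Pi$ represents $\Pi$.

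Suppose that unit propagation from $A$ ends in an assignment $A'$ without conflict. It suffices to show that the restriction of $A'$ to $\at(\Pi)$ falsifies no clause of a rule and is closed under (N1)--(N3). By~\eqref{f:body}, $A'$ contains $\neg c_r$ for every blocked rule $r$.

(N1): If the body of $r$ is true, then $c_r\in A'$, so by~\eqref{f:head} the rule has a head and this head is in $A'$. If the head is false or missing, then $\neg c_r\in A'$. If moreover all body literals but one are true, then~\eqref{f:body} falsifies the remaining one.

(N2): Let $a\in A'$, and let all rules with head $a$ other than $r$ be blocked. By~\eqref{f:or}, $p^a_t$ is false whenever $t(r)$ is not in the subtree of $t$. By~\eqref{f:supp}, $p^a_{\topn(a)}$ is true. Formulas~\eqref{f:or} pass this value down to $t(r)$ and then to $c_r$, and~\eqref{f:body} yields the body literals of $r$.

(N3): Let $U$ be unfounded. No atom of $U$ is derivable from $\emptyset$ with the unblocked rules, as the first one to be derived would need an earlier one. Evaluate the circuits with $c_r$ false for blocked rules and true for all others. By Lemma~\ref{lem:circuit}, $f^a$ evaluates to false for all $a\in U$. The circuits are monotone, so by induction every gate that evaluates to false is false in $A'$. Now~\eqref{f:found} gives $\neg a\in A'$.

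If $\Pi$ is tight, we instead consider the atoms $a\in U$ in topological order. Each rule with head $a$ is blocked or has a positive body atom in $U$ that is already known to be false. Then Formulas~\eqref{f:body}, \eqref{f:or}, and~\eqref{f:supp} give $\neg a\in A'$.
\end{proof}

\section{Proof of the Pathwidth Lower Bound}\label{app:path}

We prove Theorem~\ref{thm:path}. Put
\[
W:=2^h,\quad K:=3h+8,\quad m:=2W,\quad r:=2m^{4W+1},\quad n:=6W\cdot2^{r^2}.
\]

\noindent\textbf{The network.}
The network $N$ has $n$ columns. Column $i$ has the vertices $p_i,u_i,v_i,q_i$, the arcs $(p_i,u_i)$ and $(v_i,q_i)$, and the checkpoint $(u_i,v_i)$. Consecutive columns are joined by the arcs
\[
(p_i,p_{i+1}),\quad(v_{i+1},u_i),\quad(q_i,q_{i+1}),\quad(q_i,p_{i+1}).
\]
Finally, there are the arcs $(s,p_1)$ and $(q_n,z)$.

For any columns $a_1<b_1<a_2<b_2<\cdots<a_j<b_j$, some route traverses their checkpoints in the \emph{zigzag order} $b_1,a_1,b_2,a_2,\ldots,b_j,a_j$. It follows the $p$-vertices to column $b_1$, goes back along the $u$- and $v$-vertices to column $a_1$, follows the $q$-vertices to column $b_1$, and moves to $p_{b_1+1}$. It continues in this way, and after the last pair it follows the $q$-vertices to $z$. For the single pair $a_1=1$, $b_1=n$, this route contains all checkpoints.

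For a path decomposition of $\Pi(N,K)$, take bags consisting of $\goal$ and the $16K$ atoms of two consecutive columns. Repeat each bag once per switch of the arcs it is responsible for, adding the at most $K+2$ atoms of that switch. The width is at most $17K+2=51h+138$.

Suppose that a formula of treewidth less than $W$ preserves propagation for $\Pi(N,K)$. It is a detector with a TD $(T,\chi)$ whose bags have size at most $W$, so the notions and lemmas of Section~\ref{sec:lower} apply.

\smallskip\noindent\textbf{Arranging regions in a line.}
Lemma~\ref{lem:regions} gives at least $2^{r^2}$ disjoint, connected regions. Contract each of them to a marked node, and root the resulting tree at a leaf. Every node then has at most two children. Walk down from the root, always to a child with the most marked nodes in its subtree. If the current subtree has $c$ marked nodes, the next one has $c'$ with $c'+1\ge(c+1)/2$, where we set $c'=0$ after the final leaf. So this number takes at least $r^2$ different positive values.

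Cut $T$ at each edge of the walk where the number drops to a new positive value. This partitions $T$ into a sequence of at least $r^2$ \emph{layers}. Consecutive layers are joined by exactly one edge, no other edges run between layers, and each layer contains the region of some checkpoint. Choose one such checkpoint per layer.

Every sequence of $r^2$ distinct numbers has a monotone subsequence of length $r$~\cite{ES35}. Apply this to the columns of the chosen checkpoints. After merging consecutive layers and possibly reversing their order, we have layers $L_1,\ldots,L_r$ such that $L_i$ is a region for a checkpoint whose column increases with $i$.

\smallskip\noindent\textbf{Crossings.}
An arc of $D_\lambda$ may skip layers, so we first refine this graph. For a literal $g$ located in $L_i$, put $g^i:=g$ and add a copy $g^j$ in every other layer $L_j$ that has a bag containing its variable. These layers form an interval around $i$. Join consecutive copies by arcs directed away from $g$, and replace each original arc $(g,g')$ by $(g^j,g')$, where $g'$ is located in $L_j$. The resulting graph $D'_\lambda$ is acyclic, and each path of $D_\lambda$ extends to a path of $D'_\lambda$. Every arc stays within a layer or joins consecutive layers. At most $W$ arcs lead from $L_{j+1}$ to $L_j$, since each belongs to a different variable of the separator between them.

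For an interval $J=[a,b]$ with $1\le a<b\le r$, a \emph{crossing} of $J$ is a directed path of $D'_\lambda$ from $L_b$ to $L_a$. Let $\kappa_\lambda(J)$ be the largest number of pairwise vertex-disjoint crossings. Then $0\le\kappa_\lambda(J)\le W$. Moreover, $\kappa_\lambda(J')\ge\kappa_\lambda(J)$ for $J'\subseteq J$, because a crossing of $J$ contains one of $J'$.

\begin{lemma}[Zigzags]\label{lem:zigzag}
Let $J_j=[a_j,b_j]\subseteq J$ for $1\le j\le m$, where $a_1<b_1<\cdots<a_m<b_m$. Suppose that a directed path of $D'_\lambda$ visits the layers with indices $b_1,a_1,\ldots,b_m,a_m$ in this order. Then $\kappa_\lambda(J_j)>\kappa_\lambda(J)$ for all but at most $W$ indices $j$.
\end{lemma}
\begin{proof}
The given path contains disjoint crossings $P_1,\ldots,P_m$ of $J_1,\ldots,J_m$, in this order. Take $\kappa_\lambda(J)$ disjoint crossings of $J$. For each such crossing $Q$, let $Q_j$ be its subpath from the first visit of $L_{b_j}$ to the first visit of $L_{a_j}$. These subpaths are disjoint and occur along $Q$ in the order $Q_m,\ldots,Q_1$.

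If $P_j$ met $Q_j$ and $P_{j'}$ met $Q_{j'}$ for some $j<j'$, then $D'_\lambda$ would have a directed cycle. So for each $Q$ there is at most one $j$ such that $P_j$ meets $Q_j$. This excludes at most $W$ indices in total. For every other $j$, the path $P_j$ and the paths $Q_j$ are $\kappa_\lambda(J)+1$ disjoint crossings of $J_j$.
\end{proof}

\noindent\textbf{Descending through the scales.}
Let $\kappa(J)$ be the expectation of $\kappa_\lambda(J)$ for a uniformly random labeling. Suppose that $J$ has $2m^i$ elements with $i\ge1$, and split it into $m$ consecutive intervals $J_1,\ldots,J_m$ of equal size. Some route traverses the checkpoints of their $2m=4W$ end layers in zigzag order. By Lemma~\ref{lem:order}, the hypothesis of Lemma~\ref{lem:zigzag} holds with probability at least
\[
1-\frac{5(4W)^2W}{2^K}=1-\frac{80}{256}>\frac12.
\]
The differences $\kappa_\lambda(J_j)-\kappa_\lambda(J)$ are never negative, so
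\[
\sum_{j=1}^m\big(\kappa(J_j)-\kappa(J)\big)\ge\frac12(m-W)=\frac m4.
\]
Hence $\kappa(J_j)\ge\kappa(J)+\frac14$ for some $j$. Starting from $[1,r]$, we can repeat this step $4W+1$ times. We arrive at an interval $J$ with $\kappa(J)>W$, a contradiction. \qed

\end{document}
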